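\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\p}[1]{\mathtt{#1}}

\title{Chase Termination Is Undecidable for First-Order Rewritable Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of existential rules is \emph{fus} if every conjunctive query can be rewritten into a first-order query over the database. Oblivious and semi-oblivious chase termination are decidable for linear and for sticky rules, the best-known subclasses of \emph{fus}. We show that rewritability alone gives no such guarantee. We construct a decidable class of \emph{fus} rule sets, with multi-atom heads and predicates of arity at most two, in which all-instance termination is undecidable for the oblivious, semi-oblivious, restricted and core chases. Boundedness and \emph{bts} membership are undecidable in the same class.
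\end{abstract}

\section{Introduction}

Query entailment under existential rules is undecidable, and three semantic conditions account for most of its decidable fragments~\cite{BLMS}. The chase may terminate, universal models may have finite treewidth (\emph{bts}), or queries may have first-order rewritings (\emph{fus}). None of these conditions can be tested. One therefore looks for \emph{concrete} classes, those with decidable membership, inside which they can.

Larroque and Mani\`ere~\cite{LM} showed that decidable query entailment is not enough. They built a concrete class with decidable entailment in which chase termination and \emph{bts} membership are undecidable. Entailment in their class is decidable by an argument specific to the construction. Its non-terminating members are not \emph{bts}, and none of its members is \emph{fus}, since its Datalog rules let an atomic query express reachability.

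This leaves open whether \emph{fus} is enough, and there are reasons to hope so. The oblivious and semi-oblivious chases have decidable termination for linear and for sticky rules~\cite{CGP,CP}. The undecidability proofs in~\cite{GM,LM} let each new element run an unbounded Datalog computation, which rewritability forbids. Moreover, within \emph{fus}, termination of these two chases is equivalent to boundedness~\cite{BLMTUG}. We prove that the problem is nevertheless undecidable.

\begin{theorem}\label{thm:main}
There is a concrete class $\mathcal C$ of rule sets, with multi-atom heads and unary and binary predicates, such that:
\begin{enumerate}
\item for each $\rs\in\mathcal C$, either the oblivious chase terminates on all instances, or some instance has no universal model of finite treewidth;
\item it is undecidable which of the two holds;
\item each $\rs\in\mathcal C$ is \emph{fus}, and rewritings are computable from $\rs$ and the query.
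\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
In $\mathcal C$, all-instance termination is undecidable for the oblivious, semi-oblivious, restricted and core chases, whether one asks about all fair derivations or about some fair derivation. Boundedness and \emph{bts} membership are undecidable in $\mathcal C$ as well.
\end{corollary}

Thus the main theorem of~\cite{LM} holds with first-order rewritability in place of decidable entailment. Rewritability is undecidable for Datalog, where the chase always terminates~\cite{GMSV}, and Theorem~\ref{thm:main} supplies the opposite direction. Every head atom of our rules contains an existential variable. Oblivious termination for such \emph{fully existential} rules was left open in~\cite[Section~6]{BLMTUG}, and is settled here too.

The difficulty is that the two requirements pull against each other. For termination on all instances, a computation must be checked wherever the database lets it begin. We use Hooper's idea for this~\cite{Hooper}: every long traversal makes recursive calls to the same procedure. Our calls first grow and then shrink, much as in the machine of~\cite{COT}. For rewritability, any bounded piece of a computation must also have a short derivation, so the rules must allow computations to begin in the middle. The rewritable grid theory of~\cite{OMCR} does this freely, and its chase is infinite. Infinite grids also underlie the undecidability of path queries under \emph{fus} rules~\cite{OR}. Our shortcuts instead leave a defect, which is inherited by the calls that read it and makes them lose data. The loss is reminiscent of lossy machines~\cite{Mayr}. It rules out infinite sequences of shortcuts, yet it can be placed out of reach of any given query.

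Section~\ref{sec:rules} defines $\mathcal C$. Section~\ref{sec:term} proves Points~1 and~2, and Section~\ref{sec:fus} proves Point~3.

\section{Preliminaries}

\paragraph{Rules and queries.}
A \emph{rule} is a constant-free formula $B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$, where the body $B$ and the head $H$ are conjunctions of atoms. Rule sets and instances are finite. A rule set $\rs$ is \emph{fus} if every conjunctive query (CQ) $q(\bar y)$ has a \emph{rewriting}. This is a finite union of CQs $q'(\bar y)$, possibly identifying answer variables, such that $\mathcal I,\rs\models q(\bar a)$ iff $\mathcal I\models q'(\bar a)$, for all instances $\mathcal I$ and tuples $\bar a$ of their terms.

\paragraph{The chase.}
We use the chase variants as defined in~\cite{CLMT,LM}. The oblivious chase applies each rule once to each match of its body, and its result is a universal model. If it terminates on all instances, then so does every fair derivation of each of the other variants. If some fair derivation of some variant terminates, there is a finite universal model.

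\paragraph{Treewidth and boundedness.}
A rule set is \emph{bts} if every instance has a universal model of finite treewidth. It is \emph{bounded}, for a given variant, if the breadth-first chase stops after a number of rounds that is independent of the instance. A \emph{fus} set whose oblivious chase terminates on all instances is bounded for that chase~\cite[Theorem~14]{BLMTUG}, and hence for the others. So all properties in Corollary~\ref{cor:main} hold in the first case of Point~1 and fail in the second, and the corollary follows from the theorem.

\subsection{Tile Systems}

A \emph{tile system} $\mathcal T$ consists of a finite set of tiles and two binary relations $H,V$ on it. A tiling $t$ of $\mathbb N^2$, or of a finite square, satisfies $H(t(j,r),t(j+1,r))$ and $V(t(j,r),t(j,r+1))$. A system tiles $\mathbb N^2$ iff it tiles every finite square, and this property is undecidable~\cite{Berger}.

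By taking a product with $\{0,1\}$, we assume that each tile $\tau$ has a \emph{parity} $\epsilon(\tau)\in\{0,1\}$, which $H$ flips and $V$ preserves. If there is a tiling of $\mathbb N^2$, there is then one with $\epsilon(t(j,r))=j\bmod 2$.

\section{The Rule Set}\label{sec:rules}

We define a rule set $\rs_{\mathcal T}$ for each tile system $\mathcal T$, and let $\mathcal C$ be the class of these sets. The tile system can be read off the rules, so $\mathcal C$ is concrete.

\subsection{The Rules}

There are six binary predicates, called \emph{fields}: $\p p$ (previous), $\p b$ (box), $\p f$ (frame), and the \emph{cursors} $\p x,\p y,\p h$. The unary predicates are the tiles, three \emph{modes} $-1,0,1$, three flags $\p S,\p W,\p{New}$, and five \emph{kinds}. The kinds $\p B,\p O,\p M$ are \emph{outward}, and $\p N,\p C$ are \emph{inward}. The \emph{current cursor} is $\p x$ for an outward kind and $\p h$ for an inward kind.

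A term is an \emph{end} if it has kind $\p B$, $\p O$ or $\p N$. It is \emph{readable} if a $\p p$-path of length six, not necessarily simple, leaves it. It is a \emph{well} if all atoms with that term as their only argument hold, including the binary loops. The following conventions apply to every rule.
\begin{itemize}
\item There is one existential variable, the \emph{new node}. It is the first argument of each head atom, and it receives the flag $\p{New}$.
\item The body says that a variable $w$ is a well. The rest of the body is a tree hanging from a \emph{root} variable. Graft has two roots and two trees.
\item An expression such as $e.\p h.\p f$ denotes the variable $v'$ in body atoms $\p h(e,v),\p f(v,v')$. Equal expressions denote the same variable.
\item The body requires each cursor of the new node to be readable.
\item Each choice of kinds, modes and tiles allowed below gives a separate rule.
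\end{itemize}

\paragraph{Call.}
The root $z$ has kind $\kappa$, tile $\tau$ and current cursor $u$. The term $u$ has a tile $\sigma$ of the same parity as $\tau$. The remaining conditions, and a mode $\delta$, are as follows.
\[
\begin{array}{l|l|l}
\kappa & \text{condition} & \delta\\ \hline
\p B,\p O & \p C(z.\p x),\ \p C(z.\p y),\ V(\sigma,\tau) & 0\\
\p M & \p C(z.\p x) & \epsilon(\tau)\\
\p N,\p C & \p O(z.\p h) & \epsilon(\tau)-1
\end{array}
\]
The new node $s$ has kind $\p B$, mode $\delta$, any even tile, and fields
\[\p p=\p b=s,\qquad \p f=z,\qquad \p x=z.\p b,\qquad \p y=u.\p b.\]

\paragraph{Turn.}
The root $z$ has kind $\p B$ or $\p O$, mode $\delta$ and tile $\tau$. If $\delta\ge0$, then $z.\p x$ and $z.\p y$ must be ends. If $\delta=-1$, they must have kind $\p C$, and $z.\p x.\p p$ and $z.\p y.\p p$ must be ends. The new node has kind $\p C$ if $\delta=1$, and kind $\p N$ otherwise. It has tile $\tau$ and fields
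\[\p p=\p h=z,\qquad \p b=z.\p b.\]

\paragraph{Return.}
The root $e$ has an inward kind and an even tile, and $e.\p b$ is an end. Let $z=e.\p h.\p f$ have kind $\kappa$ and tile $\tau$. The new node has $\p p=z$, $\p b=e$, and the following data.
\[
\begin{array}{l|l|l|l}
\kappa & \text{kind} & \text{cursors} & \text{tile}\\ \hline
\p B,\p O & \p M & \p x=z.\p y,\ \ \p y=z.\p x.\p p & \tau\\
\p M & \p O & \p x=z.\p y,\ \ \p y=z.\p x.\p p & \text{any $\tau'$ with }H(\tau,\tau')\\
\p N,\p C & \p C & \p h=z.\p h.\p p.\p p & \text{a tile $\tau'$ of $z.\p h.\p p.\p p$ with }H(\tau',\tau)
\end{array}
\]
In the first two lines the new node also inherits a mode of $z$.

\paragraph{Seed.}
If the root $u$ has kind $\p C$, the new node has kind $\p O$ or $\p M$, any mode, any tile, the flag $\p S$, and fields $\p x=u$ and $\p y=\p b=w$. If the root $u$ has kind $\p O$, the new node has kind $\p C$, any tile, and fields $\p h=u$ and $\p b=w$. In neither case does it have a field $\p p$.

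\paragraph{Graft.}
This is Return for an outward $\kappa$, with three changes. The term $z$ must have the flag $\p S$. The new node has $\p x=v$, where $v$ is a second root, of kind $\p C$. The new node has no field $\p p$.

\paragraph{How the rules work.}
Ignore Seed and Graft at first. A call receives two lists of equal length $n$ and returns a fresh list of length $n+\delta$. It moves outward along both inputs, using two nodes per position. It then turns and retraces its own nodes, and these inward nodes form the result. A node at position $j$ holds a list of length $\lfloor j/2\rfloor$, its box. To advance, it must make a call on its own box and on the box under its current cursor. Successive boxes are successive rows of a tiling.

Seed lets a traversal begin in the middle of a list. Graft then sets its second cursor, once the box under the first has been read. A list begun by Seed has no end, and its last cells are unreadable. A call that receives such a list can only return a shorter list with the same defect.

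\subsection{Lists and Calls}

Section~\ref{sec:fus} needs derivations with an infinite past, so we work in a slightly more general setting. A possibly infinite atom set $G$ is \emph{justified} if its terms are divided into \emph{old} terms and linearly ordered \emph{nodes} in such a way that:
\begin{itemize}
\item an atom whose first argument is old has only old arguments;
\item for each node $z$ there are a rule and a match of its body in $G$, using only old terms and smaller nodes, such that the atoms with first argument $z$ are exactly the corresponding head.
\end{itemize}
We fix such a rule and match for each node, and say that they \emph{create} it. Every chase derivation gives a justified set, whose old terms are those of the instance. A node has one kind, one tile, and at most one value for each field, whereas an old term may have many. Wells are old. A term with a path to a node is itself a node.

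A \emph{start} is a node created by Call. Its \emph{inputs} are its fields $\p x$ and $\p y$. A \emph{result} of a start $s$ is an inward node $e$ with $e.\p h=s$.

Suppose a node is created by Return or Graft with first root $e$. Its \emph{entry} and its \emph{frame} are the terms matched by $e.\p h$ and $e.\p h.\p f$. If the frame is a node, then the entry is a start created from it, so the frame satisfies the conditions of Call. A \emph{pass} is a sequence of nodes each of which is the frame of the next. Its nodes are all outward or all inward. The \emph{chain} $d_0,d_1,\dots$ of an inward node $d_0$ is obtained by going to the frame, for as long as the current node is created by Return and its frame is a node.

A \emph{list} is an old term, a start or an inward node. Boxes of nodes and inputs of starts are lists. Given a list $U$, put $U_0=U$. As long as $U_j$ is a node of kind $\p C$ with a field $\p p$, call it a \emph{cell} and put $U_{j+1}=U_j.\p p$. Let $\len U$ be the number of cells and $|U|$ the number of readable cells. The readable cells come first. If $n=\len U$ is finite, there are three cases:
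\begin{itemize}
\item $U$ is \emph{open} if $U_n$ is old;
\item $U$ is \emph{closed} if $U_n$ is a node and an end;
\item $U$ is \emph{broken} if $U_n$ is a node of kind $\p C$, necessarily created by Seed.
\end{itemize}
In a closed list, $U_n$ is a start, the root of a Turn or the node created by a Turn. It is thus readable, and $|U|=\len U$. We call $U$ \emph{intact} if it is open or closed, and \emph{sealed} if it is closed or broken.

A pass from a start $s$ contains no node with flag $\p S$, so it uses only Return. We write it as $o_0=s,o'_0,o_1,o'_1,\dots$, where the $o'_j$ have kind $\p M$.

\begin{lemma}\label{lem:call}
Let $s$ be a start with mode $\delta$, and let $U$ be one of its inputs.
\begin{enumerate}
\item[(a)] If $U$ is sealed, and the node $o_j$ or $o'_j$ of a pass from $s$ is the root of a Call, then $j<|U|$.
\end{enumerate}
Let $e$ be a result of $s$, with chain $d_0,d_1,\dots$.
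\begin{enumerate}
\item[(b)] There is a pass from $s$ with $o_j=d_j.\p h$ for all $j$. Either the chain and $\len e$ are infinite, or the chain has a last node $d_k$. In the latter case, either $d_k$ is created by Turn and $e$ is closed, or $d_k$ is created by Seed and $e$ is broken. Moreover $\len e\le k+1$.
\item[(c)] If $e$ is closed, then $U$ is intact and $\len U+\delta\le\len e$, with equality if $U$ is closed.
\item[(d)] If $U$ is sealed, then $e$ is sealed, $k\le|U|$ and $|e|\le|U|+\delta$. If in addition $e$ is broken, then $|e|<|U|$.
\item[(e)] For $j<k$, the nodes $d_j$ and $o_j$ have the same tile $\tau_j$, and $H(\tau_j,\tau')$ holds for the tile $\tau'$ of $o_{j+1}$. If cell $j$ of $s.\p x$ exists and has tile $\sigma$, then $V(\sigma,\tau_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $o_j$ to $o_{j+1}$ the cursors are swapped twice, and each advances once along $\p p$. Let $U^j$ be the cursor of $o_j$ that stems from $U$. It is readable, and it has kind $\p C$ if $o_j$ is the root of a Call. If $U$ is sealed, then in that case $U^0,\dots,U^j$ are readable cells of $U$. Since $o'_j$ exists only if $o_j$ is the root of a Call, this gives~(a).

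Suppose that $d_j.\p h=o_j$ and that $d_j$ is created by Return. Its frame has a path to $o_j$, so it is a node $d_{j+1}$. By the conditions of Call, $d_{j+1}.\p h$ has kind $\p O$. As $d_{j+1}.\p h.\p p.\p p=o_j$, the pass extends to $o_{j+1}=d_{j+1}.\p h$. The chain can therefore stop only at a Turn or a Seed. For Turn, $e$ is closed, with $\len e=k+1$ if $\delta=1$ and $\len e=k$ otherwise. For Seed, $o_k$ has kind $\p O$, so $k\ge1$; the list $e$ is broken, $\len e=k$ and $|e|\le k-1$. This gives~(b).

In the Turn case, put $n=\len e-\delta$. The conditions of Call and Turn say that $U^0,\dots,U^{n-1}$ have kind $\p C$ and that $U^n$ is an end. Here $U^n$ denotes the term matched by $U^k.\p p$ if $\delta=-1$. If $U^n$ is a node, then $U$ is closed and has $n$ cells. Otherwise $U$ is open and has at most $n$ cells. This gives~(c).

For~(d), we get $k\le|U|$ from~(a). If $e$ is closed, then so is $U$, and~(c) applies. If $e$ is broken, then $|e|\le k-1<|U|$. Finally, (e) restates the tile conditions of Call and Return.
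\end{proof}

A result can be returned only when its box is empty, and boxes shrink slowly. This bounds the boxes that came before.

\begin{lemma}\label{lem:drain}
Let the node $e$ be the first root of a Return or Graft, and let $d_k$ belong to its chain. Let $z$ be $d_k$ or, if $k\ge1$, any node of a pass that ends in $d_k.\p h$. Then $\len(z.\p b)\le k/2$.
\end{lemma}

\begin{proof}
The tile of $e$ is even, so that of $d_j$ has parity $j\bmod2$. We show by induction that $d_j.\p b$ is intact and has at most $\lfloor j/2\rfloor$ cells. This holds for $j=0$, as $e.\p b$ is an end. If $d_{j+1}$ exists, then $d_j.\p b$ is a result of a call from $d_{j+1}$ with mode $\lfloor j/2\rfloor-\lfloor(j+1)/2\rfloor$. Being intact, it is closed by Lemma~\ref{lem:call}(b). By Lemma~\ref{lem:call}(c), both inputs are intact and have at most $\lfloor(j+1)/2\rfloor$ cells. They are the boxes of $d_{j+1}$ and of $d_{j+1}.\p h$.

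A pass ending in $d_k.\p h$ is outward, so its calls have mode $0$ or $1$. The same argument carries the bound backwards along it.
\end{proof}

\section{Undecidability of Chase Termination and \emph{bts} Membership}\label{sec:term}

Points~1 and~2 of Theorem~\ref{thm:main} follow from Theorems~\ref{thm:nonterm} and~\ref{thm:term} below. In this section, $G$ is the result of an oblivious derivation.

\subsection{Non-Termination and Treewidth}

Let $\mathcal I_0$ consist of a well $w$ and of all atoms over a second constant $a$, except $\p W(a)$ and $\p{New}(a)$.

\begin{theorem}\label{thm:nonterm}
If $\mathcal T$ tiles $\mathbb N^2$, then every universal model of $\mathcal I_0$ and $\rs_{\mathcal T}$ has infinite treewidth.
\end{theorem}

\begin{proof}
Fix a tiling $t$ with $\epsilon(t(j,r))=j\bmod 2$, and let $G$ be the oblivious chase of $\mathcal I_0$. An \emph{$n$-list} is either $a$, or a closed list with $n$ cells such that, for some row $r$, cell $j$ has tile $t(j,r)$ and a $\lfloor j/2\rfloor$-list as its box. The constant $a$ can play the part of any cell or end in any row.

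We claim that whenever Call applies to a node, with two $n$-lists as inputs and with $n+\delta\ge0$, some resulting start has a result that is an $(n+\delta)$-list, has an even tile, and has an end as its box.

We use induction on $n$. Let $r$ be the row of the input $\p x$. Put $k=n$ if $\delta\ge0$, and $k=n-1$ otherwise. Choose the start $o_0$ with tile $t(0,r+1)$. Its box is a $0$-list. For $j<k$, suppose that $o_j$ has tile $t(j,r+1)$ and a $\lfloor j/2\rfloor$-list as its box. Two uses of the induction hypothesis produce $o'_j$, and then $o_{j+1}$ with tile $t(j+1,r+1)$ and a $\lfloor(j+1)/2\rfloor$-list as its box. Turn applies to $o_k$ and gives $d_k$. For $j=k,\dots,1$, the boxes of $d_j$ and $o_j$ are $\lfloor j/2\rfloor$-lists. The induction hypothesis gives $d_{j-1}$, whose box is a $\lfloor(j-1)/2\rfloor$-list. All the cursors involved are readable, and $d_0$ is the required result.

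Now apply Call to $a$, choosing the tile $t(0,1)$. Both cursors of the new start $z_0$ are $a$. By the claim, $z_0$ begins an infinite pass $z_0,z_1,\dots$ in which $z_i.\p b$ is a $\lfloor i/4\rfloor$-list. Write $o_{i,j},o'_{i,j},d_{i,j}$ for the nodes of the call from $z_i$. For $i\ge4n$ and $j<n$, the set $G$ contains
\[
\p p(o_{i,j+1},o'_{i,j}),\quad \p p(o'_{i,j},o_{i,j}),\quad
\p x(o_{i+1,j},d_{i,j}),\quad \p h(d_{i,j},o_{i,j}).
\]
These atoms form subdivisions of arbitrarily large grids.

Let $\mathcal U$ be a universal model, and let $g$ be a composite of homomorphisms $G\to\mathcal U\to G$. A node with a path to $a$ cannot be sent to $w$, and its flag $\p{New}$ prevents it from being sent to $a$. So $g$ sends it to a node of the same kind and commutes with its fields. Counting $\p p$-steps to the first node of kind $\p B$ recovers $j$ from $g(o_{i,j})$ and from $g(o'_{i,j})$. Following $\p f$ and counting again recovers $i$. For $g(d_{i,j})$, first follow $\p h$. Hence $g$ is injective on the grids, and $\mathcal U$ contains copies of them.
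\end{proof}

\subsection{Termination}

\begin{theorem}\label{thm:term}
If $\mathcal T$ does not tile $\mathbb N^2$, then the oblivious chase of $\rs_{\mathcal T}$ terminates on all instances.
\end{theorem}

Assume in this subsection that $\mathcal T$ does not tile the $N\times N$ square.

\begin{lemma}\label{lem:pass}
Every pass has at most $10N+8$ nodes.
\end{lemma}

\begin{proof}
Let $z_0,\dots,z_m$ be a pass, and put $e_i=z_i.\p b$. Each $e_{i+1}$ is a result of a start whose input $\p x$ is $e_i$. By Lemma~\ref{lem:call}, the lists $e_1,\dots,e_m$ are sealed, and the closed ones come first. Along the closed ones, $|e_i|$ changes by the mode of the call. It is therefore monotone and takes each value at most four times. Along the broken ones it strictly decreases.

If $m\ge10N+8$, one of these two stretches contains $N$ consecutive lists with $|e_i|>N$. By Lemma~\ref{lem:call}(e), their first $N$ cells tile the $N\times N$ square, a contradiction.
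\end{proof}

It remains to exclude infinite derivations made of short passes. A \emph{walk} is a sequence of nodes $t_0,t_1,\dots$ in which each $t_{i+1}$ is obtained in one of three ways:
\begin{itemize}
\item by a \emph{step}: $t_i$ is its frame;
\item by a \emph{turn}: it is created by Turn with root $t_i$;
\item by a \emph{jump}: it is created by Seed with root $t_i$, or by Graft with second root $t_i$.
\end{itemize}
Given a start, let $n$ be the least value of $|U|$ over its sealed inputs $U$. The \emph{rank} of the start is $2n+1$ if its mode is $1$, and $2n$ otherwise. If it has no sealed input, its rank is $\infty$.

\begin{lemma}\label{lem:walk}
Consider a walk whose first node $t_0$ is a start, or an outward node without a field $\p p$.
\begin{enumerate}
\item[(a)] The walk is finite.
\item[(b)] If $t$ is an inward node of the walk and $t.\p h$ has a field $\p f$, then $t.\p h=t_0$.
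\item[(c)] If $t_0$ is a start, then every start whose root is on the walk has smaller rank than $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Turns and jumps divide the walk into passes, which are finite by Lemma~\ref{lem:pass}. They are alternately outward and inward; call them $A_0,E_0,A_1,E_1,\dots$. The first node of each pass after $A_0$ has the last node of the previous pass as its current cursor. Give $t_0$ position $0$. A step from kind $\p M$ raises the position by one, a step from an inward kind lowers it by one, and nothing else changes it. Let $n_0$ be the last position of $A_0$.

In $E_k$, the cursor at position $i$ is the node of kind $\p B$ or $\p O$ at position $i$ of $A_k$. Indeed, a step requires the cursor to be a readable node of kind $\p O$, whereas the first node of $A_k$ is a start or has no field $\p p$. So the cursor never leaves $A_k$, which proves~(b). For $k\ge1$, a readable node of $A_k$ lies at least six steps, hence three positions, after the first node.

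In $A_{k+1}$, one cursor runs backwards through $E_k$. By the conditions of Call, a node at position $i$ can be the root of a Call only if $E_k$ has a node of kind $\p C$ at position $i$. So $A_{k+1}$ ends at most one position beyond the one at which $E_k$ begins.

By induction, all positions of $E_k$ lie in $[3k,n_0+k]$. Hence $k\le n_0/2$, which proves~(a). It also follows that every root of a Call has position at most $3n_0/2$.

For~(c), we claim that a node at position $i$ that is not obtained by a jump has a tile of parity $i\bmod2$ and a sealed box $U$ with $|U|\le\lfloor i/2\rfloor$. This holds for $t_0$. A node obtained by a jump is unreadable, so it is not followed by a turn or a jump. Turns therefore preserve the claim, and the current cursor of a node obtained by a jump satisfies it. Consequently every Call from position $i$ has a root of parity $i\bmod2$ and a sealed input $U$ with $|U|\le\lfloor i/2\rfloor$. By Lemma~\ref{lem:call}(d), steps preserve the claim too. Since mode $1$ requires odd parity, a Call from position $i$ creates a start of rank at most $i$.

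This suffices if $t_0$ has infinite rank. Otherwise let its rank be $2n$ or $2n+1$. By Lemma~\ref{lem:call}(a), Calls in $A_0$ come from positions below $n$, and $n_0\le n$. If $n\ge1$, we conclude from $3n/2<2n$. If $n=0$, then $A_0$ consists of $t_0$ alone, $E_0$ has at most one node, and neither node is the root of a Call. A further pass requires the node of $E_0$ to have kind $\p C$. Then $t_0$ has mode $1$ and rank $1$, while all Calls come from position $0$.
\end{proof}

A \emph{thread} is a sequence of nodes each of which is a root of the next.

\begin{lemma}\label{lem:returns}
On an infinite thread, every start $s$ is the entry of a later node.
\end{lemma}

\begin{proof}
Use induction on the rank, in $\mathbb N\cup\{\infty\}$. Suppose that the statement fails for $s$. We extract an infinite walk from the thread, beginning with $t_0=s$. Let $t'$ be the successor of $t_i$ on the thread.

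If $t'$ is obtained by a turn or a jump, put $t_{i+1}=t'$. If $t'$ is a start, it has smaller rank by Lemma~\ref{lem:walk}(c). Some later node then has entry $t'$ and hence frame $t_i$, and we take it as $t_{i+1}$. The only other possibility is that $t'$ is created by Return or Graft with first root $t_i$. Its entry would then be $s$, by Lemma~\ref{lem:walk}(b), which we excluded. The walk is thus infinite, contradicting Lemma~\ref{lem:walk}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:term}]
Suppose that a derivation from a finite instance is infinite. Give old terms depth $0$, and give a node depth one more than the greatest depth of its roots. Each term has finitely many outgoing atoms and there are finitely many wells, so each depth has finitely many nodes. By K\H{o}nig's lemma there is an infinite thread.

By Lemma~\ref{lem:returns}, the extraction used above gives an infinite subsequence of the thread that proceeds by steps, turns, jumps and \emph{exits}. An exit goes from a node $e$ to a node created by Return or Graft with first root $e$. The subsequence contains no outward node without a field $\p p$. Indeed, after such a node there would be no exit, by Lemma~\ref{lem:walk}(b), and so there would be an infinite walk.

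Hence every stretch without an exit consists of at most one outward pass followed by at most one inward pass. There are therefore infinitely many exits, all by Return. Let exit $i$ go from $e_i$ to $z_i$, so that $z_i.\p b=e_i$. Let $d_0,d_1,\dots$ be the chain of $e_{i+1}$.

If $z_i$ is inward, then $z_i=d_k$ for some $k$, and $\len e_{i+1}\ge k+1$. If $z_i$ is outward, its pass ends in $d_k.\p h$ for some $k$, and $\len e_{i+1}\ge k$. Here $k\ge1$, because no node of that pass has a field $\p f$. In both cases, Lemma~\ref{lem:drain} gives
\[\len e_i\le k/2<\len e_{i+1}.\]
The cells of a list, in reverse order, form a pass. So this contradicts Lemma~\ref{lem:pass}.
\end{proof}

\section{First-Order Rewritability}\label{sec:fus}

We now prove Point~3 for an arbitrary tile system. The main step is to show that an infinite past makes no additional query true.

\begin{proposition}\label{prop:past}
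Let $G$ be justified, let $D$ be its restriction to old terms, and let $\mathcal M\supseteq D$ be a model of $\rs_{\mathcal T}$. Every finite $P\subseteq G$ has a homomorphism to $\mathcal M$ that fixes old terms.
\end{proposition}

\begin{proof}[Proof of Point 3 from Proposition~\ref{prop:past}]
Being justified is expressed by a first-order sentence $\theta$, with extra symbols for the order and for the set $\mathrm{Old}$ of old terms. Fix a CQ $q(\bar y)$. Let $\Psi$ be the set of CQs $\psi(\bar y)$ that entail $q(\bar y)$ under $\rs_{\mathcal T}$. Let $\psi^{\mathrm{Old}}$ be $\psi$ with its variables restricted to old terms.

If a justified set satisfies $q(\bar a)$ for old $\bar a$, the proposition gives $D,\rs_{\mathcal T}\models q(\bar a)$. A finite part of $D$ already has this property. Thus
\[
\theta\wedge\mathrm{Old}(\bar y)\wedge q(\bar y)\ \models\ \bigvee_{\psi\in\Psi}\psi^{\mathrm{Old}}(\bar y).
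\]
By compactness, a finite $\Psi_0\subseteq\Psi$ suffices. The chase of any instance is justified, so $\Psi_0$ is a rewriting of $q$. Membership in $\Psi$ is semi-decidable, and so is the displayed entailment for a finite set. Hence such a $\Psi_0$ can be found by enumeration.
\end{proof}

For the rest of the section, fix $G$, $D$ and $\mathcal M$. We may assume that $G$ has a node, so that $D$ contains a well.

\subsection{Tasks and Moves}

From now on, a \emph{path} is a finite sequence of consecutive binary atoms of $G$, none of which is a loop. The nodes along a path strictly decrease. We describe paths by their sequences of predicates.

A \emph{task at} a term $z$ is a finite, nonempty, prefix-closed set of paths from $z$, some of which are \emph{marked}. It is \emph{pinned} if the empty path is marked. Let $\varphi$ map the terms of $G$ to those of $\mathcal M$, fixing old terms. A \emph{$\varphi$-solution} of a task is a map $g$ from its paths to terms of $\mathcal M$ such that:
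\begin{itemize}
\item $g(\pi)$ satisfies all unary atoms and loops that the last term of $\pi$ satisfies in $G$;
\item $F(g(\pi),g(\pi'))$ holds whenever $\pi'$ extends $\pi$ by one $F$-atom;
\item if $\pi$ is marked and has last term $u$, then $g(\pi)=\varphi(u)$.
\end{itemize}

The nodes at which marked paths finish are the \emph{targets} of the task. A task \emph{reduces} to a finite set of tasks if they have no new targets and, for every $\varphi$, it has a $\varphi$-solution whenever they all do. A task at an old term reduces to the empty set, by sending each path to its last term. So does a task without marks, by sending each path to a well.

\begin{lemma}\label{lem:key}
Every task reduces to a finite set of pinned tasks.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:past} from Lemma~\ref{lem:key}]
We show that any finite set of tasks has solutions for a common $\varphi$, by induction on the number of targets. We may assume that all tasks are pinned and located at nodes. If any remain, let $z$ be the largest target. It is a target only of tasks at $z$, and only through their empty paths. Merge these tasks into one and unmark its empty path. The induction hypothesis gives a map $\varphi$ and solutions. Redefine $\varphi(z)$ as the value that the solution of the merged task gives to the empty path.

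Now take, for each term $z$ of $P$, the task at $z$ consisting of the empty path and the non-loop binary atoms of $P$ that leave $z$, all marked. A common $\varphi$ for these tasks is the required homomorphism.
\end{proof}

We use two reductions, called \emph{moves}, on a task that is not pinned and is located at a node $z$.

\paragraph{Unfolding.}
In the match that creates $z$, each non-loop field of $z$ has a \emph{source}, which is a path from a root or from the well to the value of that field. After deletion of loops, the sources are as follows, where $\varepsilon$ is the empty path.
\[
\begin{array}{l|l}
\text{Call} & \p f\mapsto\varepsilon,\quad \p x\mapsto\p b,\quad \p y\mapsto\p{xb}\text{ or }\p{hb}\\
\text{Turn} & \p p\mapsto\varepsilon,\quad \p h\mapsto\varepsilon,\quad \p b\mapsto\p b\\
\text{Return} & \p p\mapsto\p{hf},\quad \p b\mapsto\varepsilon,\quad \p x\mapsto\p{hfy},\quad \p y\mapsto\p{hfxp},\quad \p h\mapsto\p{hfhpp}\\
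\text{Graft} & \p b,\p y\text{ as for Return},\quad \p x\mapsto\varepsilon\text{ at the second root}\\
\text{Seed} & \p x,\p h\mapsto\varepsilon\text{ at the root},\quad \p b,\p y\mapsto\varepsilon\text{ at the well}
\end{array}
\]
Translate each nonempty path by replacing its first atom with the source, and keep its mark. Add the paths of the matched body and close under prefixes. This gives one task at each root and one at the well. Solutions of these tasks give a match of the body in $\mathcal M$. Send the empty path to a witness of the head, and each other path to the value of its translation. This solves the original task.

\paragraph{Cut.}
Suppose that $z$ is created by Return, is the root of a Call, and has current cursor $u$. Suppose also that no path begins with $\p p$, and that every marked path begins with the current cursor field. Keep only the paths that begin with that field, delete their first atom, and add a path witnessing that $u$ is readable. This gives a task at $u$.

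By the conditions of Call, $u$ has the kind required by Seed. So a solution at $u$ yields a witness of Seed with the kind, mode and tile of $z$. Send the empty path to this witness, and the discarded paths to its well. This solves the original task.

\medskip
Suppose that Lemma~\ref{lem:key} fails. Call a task \emph{stubborn} if it is a counterexample with the least possible number of marked paths. A stubborn task is located at a node, has a marked path, and is not pinned. A move distributes its marked paths among finitely many tasks, one of which must be a counterexample. That task receives \emph{all} the marked paths and is stubborn. We say that the move \emph{leads} to it.

Two consequences will be used throughout. First, moves never lead to an old term. Second, a move changes only the first atom of a path. So a node stays on a marked path until the task is located at it, and at that moment the path has become its suffix from that node.

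\subsection{Crossing a Call}

The \emph{interior} $\Int(s)$ of a start $s$ is the least set of nodes that contains $s$ and also contains:
\begin{itemize}
\item every start whose field $\p f$ is in the set;
\item every inward node whose field $\p h$ is in the set;
\item every outward node created by Return whose frame is in the set.
\end{itemize}
Each of its nodes has a path to $s$, and so is at least $s$ in the order. It includes the interior of each of its starts, and contains no node created by Graft.

The fields $\p p,\p b,\p h$ of an interior node lead to interior nodes, except that the box of a node created by Seed is a well. For the field $\p p$ of an inward Return, this follows as in Lemma~\ref{lem:call}(b). For the box $e$ of a Return, note that $e.\p h$ is a start whose field $\p f$ is the frame. The other cases are immediate. It follows that the root of each interior node other than $s$ is interior.

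Let $z$ be created by Return or Graft, and let its entry $s$ be a node. A \emph{crossing} from $z$ is a sequence of moves that leads a stubborn task from $z$ to the frame of $z$, with all intermediate locations in $\Int(s)$.

\begin{lemma}\label{lem:box}
In a sequence of moves, there are only finitely many pairwise disjoint crossings at whose beginning some marked path begins with $\p b$.
\end{lemma}

\begin{proof}
Call an atom of a path \emph{late} if its predicate is $\p x$, $\p y$, $\p h$ or $\p f$, and some earlier atom has predicate $\p x$, $\p y$ or $\p b$. No source contains a late atom, and the sources of $\p p,\p h,\p f$ contain none of $\p x,\p y,\p b$. So moves never increase the number of late atoms on marked paths.

Suppose that a marked path begins with $\p b$ when a crossing through $\Int(s)$ begins. Its second term is interior, and at the end of the crossing none of its terms is. So at some moment the task is located at the last interior term of this path. The task is not pinned, so the path then begins with an atom that leaves $\Int(s)$. This atom is not the box of a node created by Seed, since unfolding would lead to a well. Its predicate is therefore $\p x$, $\p y$ or $\p f$. It was late when the crossing began and is no longer late, so the number of late atoms has decreased.
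\end{proof}

\begin{lemma}\label{lem:infinite}
Let $z_0,z_1,\dots$ be nodes such that each $z_j$ is created by Return with frame $z_{j+1}$. Suppose that crossings lead a stubborn task through all of them. Then, for all large $j$, the task at $z_j$ has no path beginning with $\p p$ and no marked path beginning with $\p b$.
\end{lemma}

\begin{proof}
The second assertion follows from Lemma~\ref{lem:box}. The initial task is finite, so for the first assertion it suffices to show that no move adds an atom $\p p(z_i,z_{i+1})$.

Let $J$ be the set of terms from which no $z_i$ is reachable by a possibly empty path of $\p p$- and $\p b$-atoms. It contains the old terms and is closed under these two fields. Let $s_j$ be the entry of $z_j$.

No $z_i$ lies in $\Int(s_j)$. For $i>j$, this is because $z_i<s_j$. For $i\le j$, closure under $\p p$ would put $z_{j+1}$ in $\Int(s_j)$. Hence $\Int(s_j)\subseteq J$, and in particular $z_j.\p b\in J$.

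For every $i\ge j$, each cursor of $z_j$ is reachable along $\p p$ from a cursor of $z_i$. A node reachable from it is therefore smaller than all the $z_i$, so the cursor lies in $J$.

All cursors of nodes in $\Int(s_j)$ lie in $J$ as well, by induction on the definition of the interior. Indeed, a cursor $\p h$ is interior. A cursor $\p x$ or $\p y$ is reachable along $\p p$ and $\p b$ from the box or a cursor of the frame (of the root, in the case of a start).

Finally, every $\p p$-atom added by a move leaves a term that is reachable along $\p p$ from a cursor of the current location, of its root or of its frame. This term is in $J$, so it is not one of the $z_i$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $z$ be created by Return or Graft, and let its entry $s$ be a node. If unfolding leads a stubborn task from $z$ to its first root $e$, then this move extends to a crossing.
\end{lemma}

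\begin{proof}
Use the notation of Lemma~\ref{lem:call}. By part~(d) and induction on $j$, the boxes of $o_j$ and $o'_j$ are sealed and have at most $\lfloor j/2\rfloor$ readable cells. Each call from $o_j$, $o'_j$ or $d_j$ has one of these boxes as an input. Again by~(d), the chains of its results stop at an index at most $j/2$.

First suppose that the chain of $e$ stops at $d_k$, and use induction on $k$. The bound above gives crossings from $d_0$ to $d_1$, and so on up to $d_k$. Unfolding leads to $o_k$. Further crossings lead back along the outward pass to $s$, and unfolding leads to the frame of $z$.

If the chain is infinite, the finite case gives crossings through all the $d_j$. By Lemma~\ref{lem:infinite}, a cut is possible at some $d_k$ with $k\ge1$. It leads to $o_k$, and we finish as before.
\end{proof}

Consider now a stubborn task at an inward node $d_0$, with a marked path $\p h\pi$. Follow the chain of $d_0$ by crossings. Unfold on reaching a node created by Turn or Seed. If the chain is infinite, cut where Lemma~\ref{lem:infinite} allows it. Since moves never lead to an old term, one of two things happens for some $k$:
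\begin{enumerate}
\item[(H1)] the task reaches a node $d_k$ that is created by Return and has an old entry, and the marked path still begins with $\p h$;
\item[(H2)] the task reaches $d_k.\p h$, and the marked path consists of $\p p$-atoms leading to $d_0.\p h$, followed by $\pi$.
\end{enumerate}

\begin{lemma}\label{lem:old}
Let the node $e$ be the first root of a Return or Graft, and let $e.\p h$ be old. No stubborn task at $e$ has a marked path beginning with $\p h$.
\end{lemma}

\begin{proof}
Use induction on $\len e\in\mathbb N\cup\{\infty\}$, and apply the procedure above with $d_0=e$. In case~(H1), put $z=d_k$. Then $\len e\ge k+1$.

In case~(H2), the term $d_k.\p h$ is a node. Hence $k\ge1$, this node has kind $\p O$, and $\len e\ge k$. The marked path follows $\p p$-atoms to an old term, and the nodes on this part of it are outward nodes created by Return. Follow them by crossings. As we cannot reach an old term, we reach one of them, $z$, whose entry is old.

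In both cases, unfolding at $z$ leads to the node $e'=z.\p b$, with a marked path beginning with $\p h$, and $e'.\p h$ is old. Lemma~\ref{lem:drain} gives $\len e'\le k/2<\len e$. This contradicts the induction hypothesis.
\end{proof}

Lemmas~\ref{lem:cross} and~\ref{lem:old} together give the following.
\begin{quote}
$(*)$ Let a stubborn task be located at a node created by Return or Graft. If some marked path begins with a field whose source begins with $\p h$, then there is a crossing from that node.
\end{quote}
In particular, (H1) never occurs.

\subsection{Shortening a Marked Path}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take a stubborn task with a marked path $\alpha\pi$, where $\alpha$ is a single atom. We show that some stubborn task has $\pi$ as a marked path. Repeating this gives a pinned stubborn task, which is a contradiction.

\emph{Fields $\p f$, $\p b$ and $\p p$.} For $\p f$, one unfolding suffices. For $\p b$, at most two unfoldings suffice. For $\p p$, unfold if the location is created by Turn, and use $(*)$ if it is created by Return.

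\emph{Field $\p h$.} Use (H2), and then the case of $\p p$ repeatedly.

\emph{Fields $\p x$ and $\p y$.} By the previous cases, it suffices to reach a marked path $\beta\pi$ in which $\beta$ has no $\p x$- or $\p y$-atom. Until then, we keep the path in the form $\p x\beta\pi$ or $\p y\beta\pi$, where $\beta$ consists of $\p p$- and $\p b$-atoms. The location is an outward node, and we proceed according to the rule that creates it.
\begin{itemize}
\item For Seed, unfolding finishes the argument.
\item For Graft, unfolding finishes it if the path begins with $\p x$. Otherwise $(*)$ leads to the frame, which has the flag $\p S$ and so is created by Seed.
\item For Return, $(*)$ leads to the frame and preserves the form of the path.
\item For Call, unfolding finishes the argument unless the source is $\p{xb}$. In that case it leads to an outward root and preserves the form.
\end{itemize}
If this procedure does not stop, there are two cases.

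\emph{Case 1: it meets finitely many starts outside its crossings.} Then it eventually follows a sequence $z_0,z_1,\dots$ as in Lemma~\ref{lem:infinite}. Our path begins alternately with $\p x$ and $\p y$. Choose $j\ge1$ such that it begins with $\p x$ at $z_j$, and such that the conclusion of that lemma holds at $z_j$ and $z_{j+1}$.

All marked paths at $z_j$ begin with $\p x$ or $\p y$. Let $Q_1$ be the task at $z_j.\p x$ formed by the remainders of the paths beginning with $\p x$, together with a witness of readability. Now remove the marks from the paths beginning with $\p x$ at $z_j$, and from their translations throughout the crossing to $z_{j+1}$. The moves remain valid reductions. The remaining marked paths at $z_{j+1}$ all begin with $\p x$, so a cut gives a task $Q_2$ at $z_{j+1}.\p x$.

We claim that the original task at $z_j$ reduces to $\{Q_1,Q_2\}$. A solution of $Q_2$ gives a solution at $z_{j+1}$ that sends the empty path to a witness $z^*$ of Seed, which has the flag $\p S$. Undoing the moves gives a solution $g$ at the root of $z_j$. The path $\p{hf}$ from that root is a prefix of the translation of our path, and it translates to the empty path at $z_{j+1}$. So $g(\p{hf})=z^*$.

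Thus $g$ matches the body of the Return that creates $z_j$, with a frame that has the flag $\p S$. A solution of $Q_1$ supplies a readable term $v$, which has kind $\p C$ because $z_j$ is the root of a Call. Hence the corresponding Graft applies in $\mathcal M$. Its witness has the unary atoms of $z_j$, has its fields $\p b$ and $\p y$ as prescribed by $g$, and has $\p x=v$. No path at $z_j$ begins with $\p p$, so this solves the original task and proves the claim.

The marked paths are distributed between $Q_1$ and $Q_2$, and $Q_1$ receives ours. So $Q_1$ is stubborn, and it has a marked path $\beta\pi$ as required.

\emph{Case 2: it meets infinitely many starts $s_1,s_2,\dots$ outside its crossings.} Put $z_k=s_k.\p f$. This node lies on a pass from $s_{k+1}$. Hence all locations from $s_1$ up to $s_k$ lie in $\Int(s_k)$.

A move at one of these locations adds an $\p f$-atom only when it unfolds a Return. That atom points to the frame, which is interior, whereas $z_k\notin\Int(s_k)$. So the atom $\p f(s_k,z_k)$ is not added before the task reaches $s_k$. For large $k$ it does not occur in the task at $s_1$ either. Thus every nonempty path at $s_k$ begins with $\p x$ or $\p y$.

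For $k\ge2$, the node $z_k$ is not a start. Otherwise the input $s_k.\p x=z_k$ would be closed and empty, although $z_{k-1}$ lies on a pass from $s_k$ and is the root of a Call. This would contradict Lemma~\ref{lem:call}(a). So $z_k$ is created by Return, and the procedure continues with a crossing from it.

For large $k$, the sources and the body of Call now show that no path at $z_k$ begins with $\p p$, and that marked paths begin with $\p b$ or $\p x$. By Lemma~\ref{lem:box}, for large $k$ none begins with $\p b$. A cut at $z_k$ is then possible. It leads to a stubborn task with a marked path $\beta\pi$, as required.
\end{proof}

This completes the proof of Proposition~\ref{prop:past}, and of Theorem~\ref{thm:main}.

\section{Conclusion}

Even an algorithm that rewrites every conjunctive query does not make chase termination, boundedness or \emph{bts} membership decidable. The known decision procedures for linear and sticky rules must therefore use more than rewritability.

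The construction leaves two questions open. Our rules have several head atoms, and single-head \emph{fus} sets over binary signatures are known to be \emph{local}~\cite{OMCR}. Is semi-oblivious termination decidable for local rule sets? Our non-terminating sets are not \emph{bts}. Is it decidable for rule sets that are known to be both \emph{fus} and \emph{bts}?

\end{document}
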